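\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\Fb}{\overline{F}}
\newcommand{\Arch}{\mathcal{A}}
\newcommand{\View}{\mathcal{O}}
\newcommand{\Bad}{\mathit{Bad}}
\newcommand{\On}{\mathsf{on}}
\newcommand{\Off}{\mathsf{off}}
\newcommand{\Eq}{\mathsf{eq}}

\begin{document}

\title{Decentralized Supervisory Control with Event Forcing:\\ Solvability and a Decidability Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reniers and Cai showed that one fully observing supervisor that can disable and force events achieves a specification exactly, and without blocking, if and only if the specification is forcibly-controllable. This paper extends their theorem to any finite number of partially observing supervisors that do not communicate, and whose sets of disabled events and of forced events are each combined by union. A property called \emph{joint forcible-controllability} is shown to be necessary and sufficient. All architectures of sensors and actuators are then classified, for regular specifications and finite plants that may have events which no supervisor observes or acts on. For a fixed architecture that is \emph{layered}, a condition on the observations of the supervisors that can force, solvability is decidable in polynomial time and finite-state supervisors suffice. For every other architecture solvability is undecidable, and some solvable instance has no computable solution. When the architecture is part of the input, solvability is PSPACE-complete for one supervisor and EXPSPACE-complete for layered architectures.
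\end{abstract}

\begin{IEEEkeywords}
Discrete event systems, forcible events, decentralized supervisory control, partial observation, decidability.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{supervisor} can keep an unwanted event from happening in two ways. It can disable the event, or it can force another event that preempts it. Disabling affects one event only, whereas forcing affects every event that is eligible at that moment. In particular, if two events are both legal and one of them is forced, then the other remains possible only if it is forced too. When different supervisors with different sensors are responsible for the two events, their decisions must therefore agree. This paper determines when such agreement is attainable.

In \cite{RC}, Reniers and Cai study one supervisor with both mechanisms and full observation. Their main theorem \cite[Theorem 1]{RC} states that a nonempty specification is achieved by a nonblocking supervisory control if and only if it is forcibly-controllable. Partial observation is named there as future work.

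In \cite{TC}, which is the closest work to ours, Tong and Cai treat one partially observing supervisor that can force but cannot disable. They characterize solvability by a property called forcing consistency, and verify it by testing all sets of forcible events at all states of an observer. They leave the combination of forcing and disabling for future work. We treat this combination, for any number of supervisors, and we also determine the complexity of forcing consistency.

Without forcing, the problem is solved by controllability together with observability \cite{LW} or coobservability \cite{CDFV,RW}. These properties can be verified in polynomial time for a fixed number of supervisors, whatever they observe \cite{Tsi,RWi}, and verification is PSPACE-complete when that number is part of the input \cite{RYL}. The undecidability results in \cite{Tri,Thi} concern control problems in which the closed-loop behavior is constrained but not prescribed.

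In \cite{NT,MT}, existence conditions are given for decentralized supervisors of timed discrete event systems. Forcing there preempts only the clock event, so one forced event does not exclude another forcible event.

In \cite{BB}, two players with private observations must take the same decision. This requirement propagates along chains of indistinguishable plays, as common knowledge does \cite{HM}, and leads to undecidability. In \cite{Yin}, achieving a prescribed language is shown to be undecidable when binary local decisions are fused by exclusive or. Our undecidability proof uses the propagation idea of \cite{BB} and the arithmetic coding of counter machines from \cite{Min,Con}. We show that preemption creates an agreement requirement even when decisions are fused by union, and we identify exactly the architectures in which this causes undecidability.

In \cite{PR,FS}, distributed reactive synthesis is solved for hierarchically informed processes by eliminating the best informed process first, and in \cite{FS} the decidable architectures are classified. We borrow this order of elimination, but we eliminate events. Our decidable class contains architectures with incomparable observations, and each of its members has a polynomial-time test.

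The paper makes four contributions. Items 2--4 concern finite plants, which may have internal events, and regular specifications.
\begin{enumerate}
\item We give a necessary and sufficient condition for solvability by $n$ partially observing supervisors that disable and force (Theorem~\ref{thm:main}). It contains \cite[Theorem 1]{RC} and the coobservability theorem as special cases, and it covers the problem of \cite{TC}.
\item For each fixed layered architecture we decide the condition in polynomial time, and we construct finite-state supervisors when it holds (Theorem~\ref{thm:layered}).
\item For each other architecture we show that the condition is undecidable, that computable supervisors do not suffice, and that the existence of finite-state supervisors is undecidable as well (Theorem~\ref{thm:undec}).
\item With the architecture as input, we show that the condition is PSPACE-complete for one supervisor and EXPSPACE-complete for layered architectures (Theorem~\ref{thm:complexity}).
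\end{enumerate}

\paragraph*{Structure of the paper}
Section~\ref{sec:setting} formulates the control problem, and Section~\ref{sec:joint} characterizes its solvability. Sections~\ref{sec:layered} and~\ref{sec:undec} treat layered and non-layered architectures. Section~\ref{sec:complexity} gives the completeness results, Section~\ref{sec:case} works out a small example, and Section~\ref{sec:concl} concludes.

\section{Forcible Events and Decentralized Forcing Supervisory Control}\label{sec:setting}

A plant is a deterministic finite automaton $P=(Q,\Sigma,\delta,q_0,Q_m)$ with closed language $L(P)$ and marked language $L_m(P)$. A specification is a language $\varnothing\neq F\subseteq L_m(P)$, with prefix closure $\Fb$. As in \cite{RC}, write
\[
E_P(s)=\{\sigma\in\Sigma\mid s\sigma\in L(P)\},\qquad E_F(s)=\{\sigma\in\Sigma\mid s\sigma\in\Fb\}.
\]
For $A\subseteq\Sigma$, the projection $\pi_A:\Sigma^*\to A^*$ erases the events outside $A$. For $L\subseteq\Sigma^*$, put $\langle A\rangle L=\pi_A^{-1}(\pi_A(L))$.

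\begin{definition}[Architecture]
An \emph{architecture} $\Arch$ lists, for each supervisor $i=1,\dots,n$, finite sets $\Sigma_{o,i}$, $\Sigma_{c,i}$ and $\Sigma_{f,i}$ of events that it can observe, disable and force, respectively. No relation among these sets is assumed. Their union is $\Sigma_\Arch$. A plant for $\Arch$ is any plant with $\Sigma\supseteq\Sigma_\Arch$, and its events outside $\Sigma_\Arch$ are called \emph{internal}.
\end{definition}

We write $\Sigma_c=\bigcup_i\Sigma_{c,i}$, $\Sigma_f=\bigcup_i\Sigma_{f,i}$ and $\pi_i=\pi_{\Sigma_{o,i}}$. Supervisor $i$ consists of a \emph{disabling map} $D_i:\Sigma_{o,i}^*\to Pwr(\Sigma_{c,i})$ and a \emph{forcing map} $\Phi_i:\Sigma_{o,i}^*\to Pwr(\Sigma_{f,i})$. For $s\in\Sigma^*$ the local decisions are combined into
\[
D(s)=\bigcup_i D_i(\pi_i s),\qquad \Phi(s)=\bigcup_i\Phi_i(\pi_i s).
\]
Dropping the index $i$ has the same meaning for the other families of local maps below. Forcing a disabled or ineligible event has no effect, and the remaining forced events preempt all others. The events that can follow $s$ are thus
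\begin{equation}\label{eq:V}
V(s)=\begin{cases}(E_P(s)\setminus D(s))\cap\Phi(s)&\text{if this set is nonempty},\\ E_P(s)\setminus D(s)&\text{otherwise}.\end{cases}
\end{equation}
For one fully observing supervisor, this is the mechanism of \cite{RC}: either some controllable events are disabled, or a nonempty set of eligible forcible events is forced. For one supervisor and $\Sigma_c=\varnothing$, it is \cite[Definition 3.2]{TC}.

The closed-loop language $L(V/P)$ is the least language that contains $\varepsilon$ and contains $s\sigma$ whenever it contains $s$ and $\sigma\in V(s)$. Following \cite{RC}, we set $L_m(V/P)=L(V/P)\cap F$ and call $V/P$ \emph{nonblocking} if $L(V/P)=\overline{L_m(V/P)}$.

\begin{problem}[Decentralized forcing supervisory control problem]\label{prob}
Given an architecture $\Arch$, a plant $P$ for $\Arch$ and a specification $F$, find supervisors $(D_i,\Phi_i)_{i=1}^n$ such that $V/P$ is nonblocking and $L_m(V/P)=F$.
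\end{problem}

The two requirements together say that $L(V/P)=\Fb$. By induction on the length of strings, this is equivalent to
\begin{equation}\label{eq:exact}
(\forall s\in\Fb)\quad V(s)=E_F(s).
\end{equation}
A solution is \emph{computable} if all its maps are computable, and \emph{finite-state} if they are computed by finite automata with an output at each state. An \emph{instance} is a pair $(P,F)$ in which $F$ is regular and given by a deterministic finite automaton.

\section{Jointly Forcibly-Controllable Sublanguages}\label{sec:joint}

In this section $F$ need not be regular. We first settle what disabling can contribute. Let
\[
G_\sigma=\{s\in\Fb\mid\sigma\in E_F(s)\},\qquad
D_i^*(w)=\{\sigma\in\Sigma_{c,i}\mid w\notin\pi_i(G_\sigma)\}.
\]
Thus $D_i^*$ disables an event when no legal string with the current observation has that event as a legal continuation. These maps are finite-state if $F$ is regular. For $s\in\Fb$, the illegal events that survive them are
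\[
R(s)=E_P(s)\setminus\bigl(E_F(s)\cup D^*(s)\bigr).
\]

\begin{definition}[Admissible set]
A set $X\subseteq\Sigma_f$ is \emph{admissible} at $s\in\Fb$ if one of the following holds:
\begin{itemize}
\item[(A1)] $R(s)=\varnothing$ and $X\cap E_F(s)=\varnothing$;
\item[(A2)] $\varnothing\neq E_F(s)\subseteq X$ and $X\cap R(s)=\varnothing$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:adm}
Forcing maps $\Phi_1,\dots,\Phi_n$ are part of a solution of Problem~\ref{prob} iff $\Phi(s)$ is admissible at every $s\in\Fb$. In that case $(D_i^*,\Phi_i)_{i=1}^n$ is a solution.
\end{lemma}

\begin{proof}
For $s\in\Fb$ we have $D^*(s)\cap E_F(s)=\varnothing$, so $E_P(s)\setminus D^*(s)$ is the disjoint union of $E_F(s)$ and $R(s)$. With the maps $D_i^*$, each of (A1) and (A2) for $X=\Phi(s)$ therefore gives $V(s)=E_F(s)$.

Conversely, let $(D_i,\Phi_i)_i$ be a solution. By \eqref{eq:exact}, $D(t)\cap E_F(t)=\varnothing$ for all $t\in\Fb$. Hence $D_i(w)\subseteq D_i^*(w)$ for all $i$ and $w$, and $E_P(s)\setminus D(s)\supseteq E_F(s)\cup R(s)$ for $s\in\Fb$. Now $V(s)=E_F(s)$ yields (A2) in the first case of \eqref{eq:V} and (A1) in the second.
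\end{proof}

Suppose that the supervisors intend forcing to take effect only after the strings of a set $W\subseteq\Fb$. On observing $w$, supervisor $i$ can then afford to force the events in
\begin{equation}\label{eq:PhiW}
\Phi_i^W(w)=\bigl\{f\in\Sigma_{f,i}\bigm|(\forall t\in\Fb\cap\pi_i^{-1}(w))\ [\,f\notin R(t)\land(f\in E_F(t)\Rightarrow t\in W)\,]\bigr\}.
\end{equation}
The strings at which these events cover all legal continuations form the set
\[
\Omega(W)=\{s\in\Fb\mid E_F(s)\subseteq\Phi^W(s)\}.
\]
The operator $\Omega$ is monotone, so $W_0=\Fb$ and $W_{j+1}=\Omega(W_j)$ define a decreasing sequence. Put $W_\infty=\bigcap_jW_j$.

\begin{lemma}\label{lem:fix}
$\Omega(W_\infty)=W_\infty$, and $W\subseteq\Omega(W)$ implies $W\subseteq W_\infty$.
\end{lemma}

\begin{proof}
By \eqref{eq:PhiW}, $\Phi_i^{W_\infty}(w)=\bigcap_j\Phi_i^{W_j}(w)$. A decreasing sequence of finite sets is eventually constant, and there are finitely many supervisors. So for each $s$ we have $\Phi^{W_\infty}(s)=\Phi^{W_j}(s)$ for all large $j$. Hence $\Omega(W_\infty)=\bigcap_j\Omega(W_j)=W_\infty$. If $W\subseteq\Omega(W)$, then $W\subseteq W_j$ for all $j$ by induction.
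\end{proof}

\begin{definition}[Jointly forcibly-controllable sublanguage]\label{def:jfc}
The language $F\subseteq L_m(P)$ is \emph{jointly forcibly-controllable} w.r.t.\ $P$ and $\Arch$ if
\[
(\forall s\in\Fb)\ \bigl[\,R(s)=\varnothing\ \lor\ (E_F(s)\neq\varnothing\land s\in W_\infty)\,\bigr].
\]
\end{definition}

That is, wherever disabling does not suffice, there must be a legal continuation, and the supervisors must be able to agree on forcing all legal continuations.

\begin{fact}\label{fact:special}\leavevmode
\begin{enumerate}
\item If $n=1$ and $\Sigma_{o,1}=\Sigma$, Definition~\ref{def:jfc} is forcible-controllability \cite[Definition 3]{RC}.
\item If $\Sigma_f=\varnothing$, it is the conjunction of controllability and coobservability.
\end{enumerate}
\end{fact}

\begin{proof}
In case 1, $R(s)$ consists of the uncontrollable events in $E_P(s)\setminus E_F(s)$, and $W_j=\{s\in\Fb\mid E_F(s)\subseteq\Sigma_f\}$ for all $j\geq1$. The condition says that all eligible uncontrollable events are legal or $\varnothing\neq E_F(s)\subseteq\Sigma_f$, which is the definition in \cite{RC}.

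In case 2, $s\in W_\infty$ implies $E_F(s)=\varnothing$, so the condition is that $R(s)=\varnothing$ for all $s\in\Fb$. This says that every eligible illegal event can be disabled by a supervisor for which it is not a legal continuation of any legal string with the same observation.
\end{proof}

\begin{theorem}\label{thm:main}
For every architecture $\Arch$, plant $P$ for $\Arch$ and specification $\varnothing\neq F\subseteq L_m(P)$, Problem~\ref{prob} is solvable iff $F$ is jointly forcibly-controllable. In that case $(D_i^*,\Phi_i^{W_\infty})_{i=1}^n$ is a solution.
\end{theorem}

\begin{proof}
(Sufficiency) Let $s\in\Fb$ and $X=\Phi^{W_\infty}(s)$. Taking $t=s$ in \eqref{eq:PhiW} shows that $X\cap R(s)=\varnothing$, and that $X\cap E_F(s)=\varnothing$ if $s\notin W_\infty$.

\noindent Case 1: $s\in W_\infty$ and $E_F(s)\neq\varnothing$. Then $s\in\Omega(W_\infty)$ by Lemma~\ref{lem:fix}, so $E_F(s)\subseteq X$ and (A2) holds.

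\noindent Case 2: $s\notin W_\infty$ or $E_F(s)=\varnothing$. Then $X\cap E_F(s)=\varnothing$, and $R(s)=\varnothing$ by Definition~\ref{def:jfc}. So (A1) holds.

\noindent Lemma~\ref{lem:adm} now gives the stated solution.

(Necessity) Take a solution with forcing maps $\Phi_i$. By Lemma~\ref{lem:adm}, $\Phi(s)$ is admissible at every $s\in\Fb$. Let $W$ be the set of $s\in\Fb$ at which $\Phi(s)$ satisfies (A2).

We claim that $\Phi_i(w)\subseteq\Phi_i^W(w)$. Let $f\in\Phi_i(w)$ and $t\in\Fb\cap\pi_i^{-1}(w)$, so that $f\in\Phi(t)$. Both (A1) and (A2) imply $f\notin R(t)$. If $f\in E_F(t)$, then (A1) fails at $t$, and so $t\in W$. This proves the claim.

For $s\in W$ we obtain $E_F(s)\subseteq\Phi(s)\subseteq\Phi^W(s)$. Hence $W\subseteq\Omega(W)$, and $W\subseteq W_\infty$ by Lemma~\ref{lem:fix}. Finally, if $R(s)\neq\varnothing$, then (A2) holds at $s$, so $E_F(s)\neq\varnothing$ and $s\in W_\infty$.
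\end{proof}

\section{Synthesizing Supervisors for Layered Architectures}\label{sec:layered}

Definition~\ref{def:jfc} involves an infinite iteration. Whether it can be verified turns out to depend only on what the forcing supervisors observe.

\begin{definition}[Layered architecture]\label{def:layered}
The \emph{views} of $f\in\Sigma_f$ are the inclusion-maximal members of $\{\Sigma_{o,i}\mid f\in\Sigma_{f,i}\}$. They form a nonempty set $\View(f)$. The architecture is \emph{layered} if $\Sigma_f$ can be enumerated as $f_1,\dots,f_k$ such that
\[
j<l,\quad A\in\View(f_j),\quad B\in\View(f_l)\quad\Longrightarrow\quad A\subseteq B.
\]
\end{definition}

An architecture is layered if the observable sets of the forcing supervisors are nested, and in particular if $n=1$. Different views of the same event are never compared, so it is also layered if $|\Sigma_f|\leq1$. Supervisors that only disable are not restricted at all.

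For an instance, let $H$ be the trimmed product of $P$ and the automaton for $F$, and let $m$ be its number of states. Then $L(H)=\Fb$, and the state reached by $s\in\Fb$ determines $E_P(s)$ and $E_F(s)$.

The algorithm eliminates the forcible events in the order $f_k,\dots,f_1$. For $X\subseteq\{f_1,\dots,f_j\}$ it computes a language $\Bad_j(X)\subseteq\Fb$. This language contains the strings at which the decision $X$ on the first $j$ events cannot be repaired by decisions on the other events:
\begin{align}
\Bad_k(X)&=\{s\in\Fb\mid X\text{ is not admissible at }s\},\label{eq:badk}\\
\Bad_{j-1}(X)&=\Bad_j(X)\cap\bigcap_{A\in\View(f_j)}\langle A\rangle\Bad_j(X\cup\{f_j\}).\label{eq:badj}
\end{align}

\begin{theorem}\label{thm:layered}
Let $\Arch$ be layered, and put $N=\prod_{f\in\Sigma_f}(1+|\View(f)|)$.
\begin{enumerate}
\item An instance is solvable iff $\Bad_0(\varnothing)=\varnothing$. In that case a finite-state solution can be constructed.
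\item $\Bad_0(\varnothing)$ is recognized by a nondeterministic automaton with at most $\bigl((|\Sigma|+1)\,m^{n+1}\bigr)^N$ states. Solvability is decidable in polynomial time if $n$ and $|\Sigma_f|$ are bounded, and in particular if $\Arch$ is fixed.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Correctness.} A \emph{rule} for $f$ is a family of languages $C_{f,A}\subseteq A^*$, one for each $A\in\View(f)$. It forces $f$ at $s\in\Sigma^*$ iff $\pi_As\in C_{f,A}$ for some $A$. Rules and forcing maps give rise to the same combined maps $\Phi$. Indeed, a supervisor that can force $f$ observes a subset of some view $A$ of $f$, so its decision is a function of $\pi_As$. Conversely, $C_{f,A}$ can be implemented by a supervisor that observes exactly $A$ and can force $f$. Regular rules give finite-state forcing maps.

Given rules for $f_1,\dots,f_j$, let $X_j(s)$ be the set of events that they force at $s$. Since $\Arch$ is layered,
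\begin{equation}\label{eq:know}
X_{j-1}(s)=X_{j-1}(\pi_As)\qquad\text{for all }A\in\View(f_j),\ s\in\Sigma^*.
\end{equation}
Let $(\mathrm{S}_j)$ be the statement that there are rules for $f_1,\dots,f_j$ with $s\notin\Bad_j(X_j(s))$ for all $s\in\Fb$. By Lemma~\ref{lem:adm}, $(\mathrm{S}_k)$ is solvability, and $(\mathrm{S}_0)$ says that $\Bad_0(\varnothing)=\varnothing$. We show that $(\mathrm{S}_j)$ and $(\mathrm{S}_{j-1})$ are equivalent.

Assume $(\mathrm{S}_j)$, and keep the rules for $f_1,\dots,f_{j-1}$. Let $s\in\Fb$ and $X=X_{j-1}(s)$. If $f_j$ is not forced at $s$, then $s\notin\Bad_j(X)$. Otherwise $\pi_As\in C_{f_j,A}$ for some $A$. By \eqref{eq:know}, every $t\in\Fb$ with $\pi_At=\pi_As$ then has $X_j(t)=X\cup\{f_j\}$, and so lies outside $\Bad_j(X\cup\{f_j\})$. Thus $s\notin\langle A\rangle\Bad_j(X\cup\{f_j\})$. In both cases $s\notin\Bad_{j-1}(X)$.

Assume $(\mathrm{S}_{j-1})$, and add the rule
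\begin{equation}\label{eq:rule}
C_{f_j,A}=\bigl\{w\in A^*\bigm| w\notin\pi_A\bigl(\Bad_j(X_{j-1}(w)\cup\{f_j\})\bigr)\bigr\}.
\end{equation}
Let $s\in\Fb$ and $X=X_{j-1}(s)$. By \eqref{eq:know}, $f_j$ is forced at $s$ iff $s\notin\langle A\rangle\Bad_j(X\cup\{f_j\})$ for some $A\in\View(f_j)$. If it is forced, then in particular $s\notin\Bad_j(X\cup\{f_j\})$. If it is not, then $s\notin\Bad_{j-1}(X)$ and \eqref{eq:badj} give $s\notin\Bad_j(X)$. This proves $(\mathrm{S}_j)$.

All languages $\Bad_j(X)$ are effectively regular, as shown next. By induction on $j$, so are the rules \eqref{eq:rule}. Together with the maps $D_i^*$ they form a finite-state solution.

\emph{Complexity.} We use nondeterministic automata with $\varepsilon$-moves and several initial states. Union adds the numbers of states, and intersection multiplies them. The operation $\langle A\rangle$ leaves the number unchanged: replace the labels outside $A$ by $\varepsilon$, and then add self-loops for $\Sigma\setminus A$ at all states. Therefore
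\begin{equation}\label{eq:Rsigma}
R_\sigma:=\{s\in\Fb\mid\sigma\in R(s)\}
=\{s\in\Fb\mid\sigma\in E_P(s)\setminus E_F(s)\}\cap\bigcap_{i:\,\sigma\in\Sigma_{c,i}}\langle\Sigma_{o,i}\rangle G_\sigma
\end{equation}
needs at most $m^{n+1}$ states. Here an empty intersection is $\Sigma^*$.

If $\varnothing\neq E_F(s)\subseteq X$, then $X$ is inadmissible at $s$ iff $s\in R_\sigma$ for some $\sigma\in X$. Otherwise $X$ is inadmissible iff $X\cap E_F(s)\neq\varnothing$ or $s\in R_\sigma$ for some $\sigma\in\Sigma$. Conditions on $E_F(s)$ only change the accepting states of the first factor in \eqref{eq:Rsigma}. So $\Bad_k(X)$ is a union of at most $|\Sigma|+1$ languages that each need at most $m^{n+1}$ states.

Step \eqref{eq:badj} raises the bound on the number of states to the power $1+|\View(f_j)|$, which gives the stated bound. Finally, $N\leq(n+1)^k$, and emptiness is tested by a reachability search.
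\end{proof}

\begin{remark}
The polynomial bound concerns the test. Building the supervisors requires complementation in \eqref{eq:rule}, and no polynomial bound on their size is claimed.
\end{remark}

\section{Undecidability for Non-Layered Architectures}\label{sec:undec}

We write $\Sigma^0_1$ for the class of recursively enumerable problems and $\Pi^0_1$ for the class of their complements.

\begin{theorem}\label{thm:undec}
Fix any architecture $\Arch$ that is not layered.
\begin{enumerate}
\item Solvability of instances is $\Pi^0_1$-complete.
\item Some solvable instance has no computable solution.
\item Existence of a finite-state solution is $\Sigma^0_1$-complete, and it remains $\Sigma^0_1$-hard on solvable instances.
\end{enumerate}
All three statements also hold if specifications are required to be prefix-closed.
\end{theorem}

The proof needs three lemmas. The first extracts two incomparable views.

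\begin{lemma}\label{lem:fork}
If $\Arch$ is not layered, there are forcible events $f\neq g$ and views $A\in\View(f)$, $B\in\View(g)$ with $A\not\subseteq B$ and $B\not\subseteq A$.
\end{lemma}

\begin{proof}
Suppose that views of distinct events are always comparable. Write $f\preceq g$ if every view of $f$ is contained in every view of $g$. This relation is transitive, because every event has a view.

If $f\neq g$ were unrelated in both directions, there would be $A,A'\in\View(f)$ and $B,B'\in\View(g)$ with $B\subsetneq A$ and $A'\subsetneq B'$. Then $A\subseteq B'$ gives $B\subsetneq B'$, while $B'\subseteq A$ gives $A'\subsetneq A$. Both contradict the maximality of views. So any two distinct events are related, and sorting $\Sigma_f$ by $\preceq$ shows that $\Arch$ is layered.
\end{proof}

The second lemma holds for every architecture. Let $f\neq g$ be forcible events, and let $L\subseteq\Sigma_\Arch^*$ be given by a nondeterministic automaton without $\varepsilon$-moves. We use three kinds of \emph{constraints} on forcing maps:
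\[
\begin{array}{ll}
\On(f,L):& f\in\Phi(w)\text{ for all }w\in L,\\
\Off(f,L):& f\notin\Phi(w)\text{ for all }w\in L,\\
\Eq(f,g,L):& f\in\Phi(w)\Leftrightarrow g\in\Phi(w)\text{ for all }w\in L.
\end{array}
\]

\begin{lemma}\label{lem:gadget}
From an architecture and a finite list of constraints one can construct, in polynomial time, an instance with prefix-closed $F$ such that forcing maps are part of a solution iff they meet all the constraints.
\end{lemma}

\begin{proof}
Take the disjoint union of the automata, one for each constraint. Replace each transition with label $\sigma$ by a path of length two through a new state, labeled by a fresh internal event and then by $\sigma$. Add a new initial state, with a fresh internal event leading to each old initial state.

For each constraint add a \emph{test state}, reached by a fresh internal event from each accepting state of its automaton. The test state has two transitions to a common terminal state. They are labeled $f$ and $g$ for $\Eq(f,g,L)$. They are labeled $f$ and $u$ for $\On(f,L)$ and $\Off(f,L)$, where $u$ is a fresh internal event.

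Mark all states. The result is a deterministic plant $P$. Deleting the $u$-transitions at the test states of the $\On$-constraints gives an automaton for $F$.

If $s\in F$ does not lead to a test state, then $R(s)=\varnothing$, and $E_F(s)$ is a singleton or contains only internal events. Every $X\subseteq\Sigma_f$ is then admissible. At the test states we have
\[
\begin{array}{c|c|c|l}
&E_F(s)&R(s)&X\text{ is admissible iff}\\\hline
\On&\{f\}&\{u\}&f\in X\\
\Off&\{f,u\}&\varnothing&f\notin X\\
\Eq&\{f,g\}&\varnothing&f\in X\Leftrightarrow g\in X.
\end{array}
\]
Erasing the internal events maps the strings that lead to a test state onto the language of its constraint, and it does not change $\Phi$. The claim follows from Lemma~\ref{lem:adm}.
\end{proof}

The third lemma passes to arithmetic. A \emph{line} is a set $\{(x_0+pt,\,y_0+qt)\mid t\in\mathbb N\}$ with $x_0,y_0,p,q\in\mathbb N=\{0,1,\dots\}$. Let $T$ be a finite union of lines, and let $S_0,S_1\subseteq\mathbb N$ be ultimately periodic sets, given by unary automata. A \emph{separator} is a set $Z\subseteq\mathbb N$ such that
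\[
S_1\subseteq Z,\qquad S_0\cap Z=\varnothing,\qquad x\in Z\Leftrightarrow y\in Z\ \text{ for all }(x,y)\in T.
\]

\begin{lemma}\label{lem:arith}
Let $\Arch$ be non-layered. From $(T,S_0,S_1)$ one can compute an instance with prefix-closed $F$ that has a solution iff there is a separator. It has a computable solution iff there is a decidable separator, and a finite-state solution iff there is an ultimately periodic separator.
\end{lemma}

\begin{proof}
Take $f,g,A,B$ from Lemma~\ref{lem:fork}, and events $a\in A\setminus B$ and $b\in B\setminus A$. Let $z\in\Sigma_\Arch^*$ contain every event of $\Sigma_\Arch$. Let $M_A$ be the set of strings in $\Sigma_\Arch^*$ in which some event of $A$ does not occur, and define $M_B$ likewise. Apply Lemma~\ref{lem:gadget} to these constraints:
\begin{itemize}
\item[(C1)] $\Off(f,M_A)$ and $\Off(g,M_B)$;
\item[(C2)] $\Eq(f,g,z(ab)^*)$;
\item[(C3)] $\Eq(f,g,za^{x_0}b^{y_0}(a^pb^q)^*)$ for each line of $T$;
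\item[(C4)] $\On(f,\{za^x\mid x\in S_1\})$ and $\Off(f,\{za^x\mid x\in S_0\})$.
\end{itemize}

Consider a solution. Let $f\in\Sigma_{f,i}$ and $\Sigma_{o,i}\neq A$. Since $A$ is maximal, $A\not\subseteq\Sigma_{o,i}$, and so $\Sigma_{o,i}^*\subseteq M_A$. By (C1), $f\notin\Phi_i(w)$ for all $w\in\Sigma_{o,i}^*$. Hence whether $f\in\Phi(s)$ depends only on $\pi_As$. In the same way, whether $g\in\Phi(s)$ depends only on $\pi_Bs$.

Put $Z=\{x\mid f\in\Phi(za^x)\}$ and $Z'=\{y\mid g\in\Phi(zb^y)\}$. If $w\in\{a,b\}^*$ has $x$ letters $a$ and $y$ letters $b$, then
\begin{equation}\label{eq:count}
f\in\Phi(zw)\Leftrightarrow x\in Z,\qquad g\in\Phi(zw)\Leftrightarrow y\in Z'.
\end{equation}
So (C2) gives $Z=Z'$, and (C3) and (C4) say that $Z$ is a separator. It is decidable if the solution is computable, and ultimately periodic if the solution is finite-state.

Conversely, let $Z$ be a separator. Choose a supervisor that observes exactly $A$ and can force $f$, and let it force $f$ precisely on the observations $\pi_A(z)a^x$ with $x\in Z$. Likewise, let a supervisor that observes exactly $B$ force $g$ precisely on $\pi_B(z)b^y$ with $y\in Z$. Nothing else is forced. Then (C1) holds, and \eqref{eq:count} holds with $Z'=Z$, which gives (C2)--(C4). With the finite-state maps $D_i^*$ this is a solution. It is computable if $Z$ is decidable, and finite-state if $Z$ is ultimately periodic.
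\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
\emph{Upper bounds.} With $R_\sigma$ from \eqref{eq:Rsigma},
\[
\Omega(W)=\Fb\setminus\bigcup_{\sigma\in\Sigma}\Bigl(G_\sigma\cap\bigcap_{i:\,\sigma\in\Sigma_{f,i}}\langle\Sigma_{o,i}\rangle\bigl(R_\sigma\cup(G_\sigma\setminus W)\bigr)\Bigr).
\]
So every $W_j$ is effectively regular. By Theorem~\ref{thm:main}, an instance is unsolvable iff there are $s\in\Fb$ and $j$ such that $R(s)\neq\varnothing$ and either $E_F(s)=\varnothing$ or $s\notin W_j$. Hence solvability is in $\Pi^0_1$. Finite-state supervisors can be enumerated and tested against \eqref{eq:exact} on a product automaton, so their existence is in $\Sigma^0_1$.

\emph{Counter machines.} A two-counter machine has labels $0,\dots,\kappa-1$ and starts at label $0$. A label is either halting or carries one instruction. An instruction either increments a counter and jumps, or branches on whether a counter is positive and decrements it if so. We use two results from \cite[Chapter 14]{Min}. First, for every partial computable function $\psi$ there is a machine that, started with counters $(2^e,0)$, halts iff $\psi(e)$ is defined, and then has counters $(2^{\psi(e)},0)$. Second, as a consequence, halting from counters $(0,0)$ is $\Sigma^0_1$-complete.

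Represent the counters $(c,d)$ by $r=2^c3^d$. For $p\in\{2,3\}$, an increment becomes $(\ell,r)\mapsto(\ell',pr)$. A branch becomes $(\ell,r)\mapsto(\ell',r/p)$ if $p\mid r$, and $(\ell,r)\mapsto(\ell'',r)$ otherwise. Use these formulas for all $r\in\mathbb N$, and identify $(\ell,r)$ with the number $\kappa r+\ell$. The resulting \emph{step function} is defined exactly at the pairs with a nonhalting label. Its graph is a finite union of lines, one for each such label and each residue of $r$ modulo $6$.

\emph{Part 1.} Let $T$ be the graph of the step function, let $S_1=\{(0,1)\}$, and let $S_0$ consist of all pairs with a halting label. If the machine halts from counters $(0,0)$, a $T$-path joins $S_1$ to $S_0$, and there is no separator. Otherwise the set of pairs with an infinite run is a separator, because the machine is deterministic. Lemma~\ref{lem:arith} gives $\Pi^0_1$-hardness.

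\emph{Part 2.} Let $\psi(e)$ be the output of the $e$-th Turing machine on input $e$ if this output is $0$ or $1$, and undefined otherwise. Append a test to a counter machine for $\psi$, so that it has halting labels $\ell_0\neq\ell_1$ and the run from $x_e=(0,2^{2^e})$ reaches $\ell_j$ iff $\psi(e)=j$. Let $T$ be the graph of its step function, and let $S_j$ consist of the pairs with label $\ell_j$.

The pairs whose run reaches $\ell_1$ form a separator. Every separator $Z$ contains $x_e$ if $\psi(e)=1$ and omits it if $\psi(e)=0$. Suppose $Z$ is decidable. Then some Turing machine, on every input $e$, outputs $0$ if $x_e\in Z$ and $1$ otherwise. Running it on its own index gives a contradiction. Now apply Lemma~\ref{lem:arith}.

\emph{Part 3.} Given a machine, let $T$ consist of two kinds of edges:
\[
\bigl((\ell,r),(\ell',35r')\bigr)\ \text{ for each step }(\ell,r)\mapsto(\ell',r'),\qquad
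\bigl((\ell,35t),(\ell,11t)\bigr)\ \text{ for all }\ell,t.
\]
This is again a finite union of lines. Let $S_1=\{(0,1)\}$, and let $S_0$ consist of the pairs $(\ell,r)$ for which exactly one of $5$ and $7$ divides $r$. Let $Z_0$ be the connected component of $(0,1)$ in $T$, read as an undirected graph.

No edge joins a pair with $r=0$ to one with $r>0$. For $r>0$, edges change only the exponents of $2,3,5,7,11$ in $r$, and they preserve the difference between the exponents of $5$ and $7$. So all members of $Z_0$ have the form $(\ell,2^c3^d35^i11^j)$. Thus $Z_0$ is a separator, and the instance given by Lemma~\ref{lem:arith} is solvable. It remains to show that there is an ultimately periodic separator iff the machine halts from counters $(0,0)$.

Suppose that it halts after $\tau$ steps in the configuration $\gamma$. Consider the following property of $(\ell,2^c3^d35^i11^j)$: we have $i+j\leq\tau$, and from label $\ell$ with counters $(c,d)$ the machine reaches $\gamma$ in exactly $\tau-i-j$ steps. The property holds at $(0,1)$. An edge of the first kind performs one step and increases $i+j$ by one. An edge of the second kind changes neither the configuration nor $i+j$. Since the machine is deterministic and $\gamma$ has no successor, the property is preserved along edges in both directions. Hence $i+j\leq\tau$ and $c,d\leq2\tau$ throughout $Z_0$. So $Z_0$ is finite, and therefore ultimately periodic.

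Suppose that it does not halt, and that $Z$ is a separator with period $p$ beyond some threshold. Write $p=5^ep'$ with $5\nmid p'$, and choose $h\geq1$ with $5^h\equiv1\pmod{p'}$. Following the run for $i$ steps shows that $Z$ contains a pair $x=(\ell,2^c3^d35^i)$. Take $i\geq e$ so large that $x$ is beyond the threshold. The pair $x'=(\ell,2^c3^d35^i5^h)$ satisfies
\[
x'-x=\kappa\,2^c3^d35^i(5^h-1)\equiv0\pmod p,
\]
so $x'\in Z$. But $i$ edges of the second kind join $x'$ to $(\ell,2^c3^d11^i5^h)\in S_0$, which is a contradiction.
\end{proof}

Theorems~\ref{thm:layered} and~\ref{thm:undec} together classify all architectures.

\begin{corollary}[Dichotomy]
For a fixed architecture $\Arch$, with instances ranging over all plants for $\Arch$ and all regular specifications, the following are equivalent:
\begin{enumerate}
\item $\Arch$ is layered;
\item solvability is decidable;
\item solvability is decidable in polynomial time;
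\item every solvable instance has a computable solution;
\item every solvable instance has a finite-state solution;
\item existence of a finite-state solution is decidable.
\end{enumerate}
\end{corollary}

\section{Complexity When the Architecture Is Part of the Input}\label{sec:complexity}

The exponent in Theorem~\ref{thm:layered} grows with the architecture. The next result gives the exact complexity when the architecture varies.

\begin{theorem}[Complexity]\label{thm:complexity}
Given an architecture and an instance as input, solvability is
\begin{enumerate}
\item PSPACE-complete for architectures with one supervisor;
\item EXPSPACE-complete for layered architectures.
\end{enumerate}
Both lower bounds hold with $\Sigma_c=\varnothing$ and prefix-closed $F$. The second holds with nested observable sets.
\end{theorem}

By \cite[Theorem 4.1]{TC}, a nonempty specification is forcing consistent iff one supervisor with $\Sigma_c=\varnothing$ achieves its prefix closure. Verifying forcing consistency is therefore PSPACE-complete. By Theorem~\ref{thm:layered}, it takes polynomial time if the number of forcible events is bounded.

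\begin{proof}
\emph{One supervisor, upper bound.} By Lemma~\ref{lem:adm}, an instance is unsolvable iff for some observation $w$ no $X\subseteq\Sigma_f$ is admissible at all $s\in\Fb\cap\pi_1^{-1}(w)$. This depends only on the set of states of $H$ reached by these strings, because that set and the state reached by $s$ determine $R(s)$. Guess $w$ event by event, store only the current set, and finally try all $X$ in turn. This uses polynomial space, and Savitch's theorem removes the nondeterminism.

\emph{One supervisor, lower bound.} It is PSPACE-complete to decide whether deterministic finite automata $K_0,\dots,K_k$ ($k\geq1$) over an alphabet $\Gamma$ accept a common string \cite{Koz}. Let the supervisor observe $\Gamma$ and be able to force new events $f_1,\dots,f_k$. Apply Lemma~\ref{lem:gadget} to
\[
\On(f_1,L_m(K_0)),\qquad\Eq(f_j,f_{j+1},L_m(K_j))\ \ (1\leq j<k),\qquad\Off(f_k,L_m(K_k)).
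\]
These constraints contradict each other on a common string. If there is no common string, choose for each $w\in\Gamma^*$ an automaton $K_j$ that rejects it, and force exactly $f_1,\dots,f_j$ on $w$. This meets all constraints.

\emph{Layered architectures, upper bound.} A state of the automaton for $\Bad_0(\varnothing)$ is a tuple of $N\leq(n+1)^k$ states of automata for the languages \eqref{eq:badk}. It occupies exponential space, and transitions can be checked in exponential space by recursion along \eqref{eq:badj}. An accepting path can be guessed state by state, and Savitch's theorem applies again.

\emph{Layered architectures, lower bound.} The following tiling problem is EXPSPACE-complete \cite{vEB}. The input is a finite set $\Theta$ of tiles, a horizontal and a vertical relation on $\Theta$, a first and a last tile, and $d\geq1$ in unary. The question is whether some array of tiles with $2^d$ columns and finitely many rows begins with the first tile, ends with the last tile, and has all horizontal and vertical neighbors in the respective relation.

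Write an array row by row as a string over $\Gamma=\Theta\cup\{0,1\}$. Each entry becomes a \emph{block}, which consists of its $d$-bit column number and its tile. Call $w\in\Gamma^*$ \emph{good for} $c\in\{0,1\}^d$ if it encodes an array that meets all requirements, except that the vertical relation is required only in column $c$. A tiling exists iff some $w$ is good for all $c$.

Take new letters $0_j,1_j$ ($1\leq j\leq d$), $\top$ and $\bot$, and put
\[
U=\{0_1,1_1\}\cdots\{0_d,1_d\}\,(\Gamma\cup\{\top,\bot\})^*.
\]
Write a member of $U$ as $cv$, identifying its first $d$ letters with $c\in\{0,1\}^d$. Let $K_1,\dots,K_r$ be deterministic automata that perform the following checks on $cv$:
\begin{itemize}
\item $v$ is a nonempty sequence of blocks, with one mark $\top$ or $\bot$ inserted after each bit;
\item the first and last blocks have numbers $0$ and $2^d-1$ and carry the prescribed tiles;
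\item the tile of each block with a number other than $2^d-1$ is horizontally related to the next tile;
\item bit $j$ changes from a block to the next iff all less significant bits of the former are $1$ (one automaton for each $j$);
\item in every block, bit $j$ is marked $\top$ iff it equals $c_j$ (one automaton for each $j$);
\item among the blocks whose marks are all $\top$, successive ones carry vertically related tiles.
\end{itemize}
Each automaton stores a position, at most one tile and a constant number of bits, so it has polynomial size. A string $w$ is good for $c$ iff all $K_l$ accept some common $cv\in U$ with $\pi_\Gamma v=w$.

We use supervisors $0,\dots,d$. Supervisor $j<d$ observes $\Gamma\cup\{0_l,1_l\mid l\leq j\}$ and can force three new events $\alpha_j,\mu_j,\beta_j$. Supervisor $d$ observes all letters of $U$ and can force new events $e_0,\dots,e_r$. Put $\alpha_d=e_0$ and $\beta_d=e_r$. The observable sets are nested, so the architecture is layered. With $U_j^b=\{cv\in U\mid c_j=b\}$, apply Lemma~\ref{lem:gadget} to
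\begin{align}
&\On(\alpha_0,U),\quad\Off(\beta_0,U),\label{eq:t1}\\
&\Eq(\alpha_{j-1},\alpha_j,U_j^0),\quad\Eq(\mu_{j-1},\beta_j,U_j^0)&&(1\leq j\leq d),\label{eq:t2}\\
&\Eq(\mu_{j-1},\alpha_j,U_j^1),\quad\Eq(\beta_{j-1},\beta_j,U_j^1)&&(1\leq j\leq d),\label{eq:t3}\\
&\Eq(e_{l-1},e_l,U\cap L_m(K_l))&&(1\leq l\leq r).\label{eq:t4}
\end{align}
We show that these constraints can be met iff there is no tiling.

Let $w$ be good for all $c$, and suppose that the constraints are met. We choose $c_1,\dots,c_d$ successively so that $\alpha_j$ is forced and $\beta_j$ is not, on all strings of $U$ that begin with $c_1\cdots c_j$ and have $\Gamma$-projection $w$. For $j=0$ this is \eqref{eq:t1}. Supervisor $j-1$ cannot distinguish the strings considered at stage $j-1$, so it forces $\mu_{j-1}$ on none or on all of them. In the former case take $c_j=0$ and use \eqref{eq:t2}. In the latter case take $c_j=1$ and use \eqref{eq:t3}. Finally, choose $v$ with $\pi_\Gamma v=w$ such that all $K_l$ accept $cv$. On this string $e_0$ is forced and $e_r$ is not, which contradicts \eqref{eq:t4}.

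Now suppose that there is no tiling. For each $w\in\Gamma^*$ choose $c^w\in\{0,1\}^d$ for which $w$ is not good. Let $c_{\leq j}$ denote the first $j$ bits of $c$, and compare bit strings of equal length lexicographically. On $cv\in U$ with $\pi_\Gamma v=w$, force
\[
\alpha_j\ \text{ iff }\ c_{\leq j}\leq c^w_{\leq j},\qquad
\beta_j\ \text{ iff }\ c_{\leq j}<c^w_{\leq j},\qquad
\mu_j\ \text{ iff }\ c_{\leq j}1\leq c^w_{\leq j+1}.
\]
These decisions depend only on the observation of supervisor $j$, and they meet \eqref{eq:t1}. For bit strings $x,y$ of equal length and a bit $b$,
\[
x0\leq yb\Leftrightarrow x\leq y,\qquad x0<yb\Leftrightarrow x1\leq yb,\qquad x1<yb\Leftrightarrow x<y.
\]
So they also meet \eqref{eq:t2} and \eqref{eq:t3}. If $c\neq c^w$, then $e_0$ and $e_r$ receive the same decision, and supervisor $d$ gives this decision to all $e_l$. If $c=c^w$, then $e_0$ is forced, $e_r$ is not, and some $K_l$ rejects $cv$. Supervisor $d$ sees all of $cv$, so it can take the least such $l$ and force exactly $e_0,\dots,e_{l-1}$. In both cases \eqref{eq:t4} is met.
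\end{proof}

\section{Case Study -- Two Counting Stations}\label{sec:case}

Station 1 observes the arrivals $a$ and can force $f$. Station 2 observes the arrivals $b$ and can force $g$. Nothing can be disabled. The views $\{a\}$ and $\{b\}$ are incomparable, so the architecture is not layered. Take the instance that Lemma~\ref{lem:gadget} builds from
\[
\Eq\bigl(f,g,(ab)^*\cup(abb)^*\bigr),\qquad\On(f,\{a\}),\qquad\Off\bigl(f,aaa(aa)^*\bigr).
\]
Let $Z$ and $Z'$ be the sets of arrival counts at which the two stations force. The first constraint says that $t\in Z\Leftrightarrow t\in Z'$ and $t\in Z\Leftrightarrow2t\in Z'$ for all $t$. The other two say that $1$ is the only odd member of $Z$. So the instance is solvable, and in every solution the positive members of $Z$ are exactly the powers of two. There is no finite-state solution.

Now give station 2 a sensor for $a$ as well. The architecture becomes layered, and Theorem~\ref{thm:layered} guarantees a finite-state solution of the same instance. Indeed, each station can force its event precisely when it has seen exactly one $a$.

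\section{Conclusions}\label{sec:concl}

The solvability theorem for supervisory control with event forcing has been extended from one fully observing supervisor to any finite number of partially observing supervisors that disable and force. Joint forcible-controllability is the exact condition. For a fixed architecture and regular specifications, it is decidable in polynomial time if the architecture is layered and undecidable otherwise. The same boundary determines whether finite-state supervisors always suffice.

These results concern the exact achievement of a specification under the mechanism \eqref{eq:V}, in which several events may be forced at once, and the lower bounds use plants with internal events. Two questions are left open. One is the classification of architectures when internal events are excluded. The other is the synthesis of maximal achievable sublanguages when the specification itself cannot be achieved. A supremal one need not exist, even for one supervisor \cite[Proposition 4.3]{TC}.

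\end{document}
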